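# A short proof of the stochastic expansion of a plug-in estimator under conditional independence, with a corrected bias condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller, Schick and Wefelmeyer (2011) use kernel density estimators to estimate the expectation of a bounded function of $(X,Y,Z)$ when $Y$ and $Z$ are conditionally independent given $X$. We give a short derivation of the stochastic expansion of their estimator. It assumes that the density of $X$ is bounded away from zero on a compact interval that carries it, that the bivariate densities have continuous and integrable second derivatives, that the kernel is Riemann integrable, and that the bandwidths decrease at suitable rates. The proof has one remainder term and one linear term, and uses no weighted norms. It also reveals a non-random boundary term that is missing from the original theorem, which is false as stated. The original conclusion holds exactly when this term is negligible. The term disappears if an indicator in the original bias conditions is moved inside the smoothing.

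**Keywords:** plug-in estimator, V-statistic, boundary kernel, smoothing bias

**AMS Subject Classifications:** Primary: 62G05; Secondary: 62G20

## 1. Introduction

Let $W_1,\dots,W_n$ be independent copies of a three-dimensional random vector $W=(X,Y,Z)$, and let $f$ be bounded. The sample mean of $f(W_1),\dots,f(W_n)$ estimates $E[f(W)]$, but it ignores any structure in the distribution of $W$. Suppose that $Y$ and $Z$ are conditionally independent given $X$. Write $m,s,t$ for the densities of $X$, $(X,Y)$, $(X,Z)$, and $q(y|x)=s(x,y)/m(x)$, $r(z|x)=t(x,z)/m(x)$ for the conditional densities. Then $W$ has density $p=st/m$. Müller, Schick and Wefelmeyer (2011), hereafter MSW, insert kernel estimators and obtain

$$
\mathbb T=\iiint f(x,y,z)\frac{\hat s(x,y)\hat t(x,z)}{\hat m(x)}\,dx\,dy\,dz. \tag{1.1}
$$

To describe their result, set

$$
Rf(x,y)=\int f(x,y,z)r(z|x)\,dz,\qquad Qf(x,z)=\int f(x,y,z)q(y|x)\,dy,
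$$

$$
RQf(x)=\iint f(x,y,z)q(y|x)r(z|x)\,dy\,dz,\qquad \psi=Rf+Qf-RQf.
$$

Their Theorem 2.1 asserts, under smoothness, bandwidth and bias conditions, that

$$
\mathbb T=\frac1n\sum_{j=1}^n\psi(W_j)+o_p(n^{-1/2}). \tag{1.2}
$$

From this they deduce asymptotic normality and efficiency. (We quote MSW from the authors' manuscript.) Their proof establishes mean square rates for the three density estimators, two of them in weighted norms, with separate calculations near the boundary. It then treats four remainder terms and three linear terms.

Our proof starts from the identity

$$
\frac{\hat s\hat t}{\hat m}=\hat s r+q\hat t-\hat m qr+\frac{(\hat s-\hat m q)(\hat t-\hat m r)}{\hat m}. \tag{1.3}
$$

The first three terms together produce a smoothed version of the average in (1.2). For fixed $x$, the numerator of the last term produces a V-statistic, which we bound by counting equal indices. Of $\hat s$ and $\hat t$ we need only the bias; they need not even be consistent. One Taylor expansion gives this bias in the interior and at the boundary alike.

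The theorem of MSW cannot be proved verbatim, because it is false. It fails for $f=1$ if the kernel has a non-zero second moment, and for every kernel it fails for some $f$ and $m$ (Examples 3.1 and 3.2). We show that under their hypotheses (1.2) holds with an explicit non-random term $\Delta_n$ added on the right. So (1.2) is true if and only if $\Delta_n=o(n^{-1/2})$. We also show that (1.2) is true under the form of the bias conditions that their argument actually requires. We make explicit one assumption, Riemann integrability of the kernel, which is weaker than what their proof uses tacitly (Remark 2). Their weighted moment conditions, their continuity condition on $f$, and their lower bound on the second bandwidth are not needed.

The closest earlier work is MSW, and we know of no other proof for this estimator. We take from them the function $\psi$, the second-moment treatment of the linear term, and the splitting of the bias into an interior and a boundary part. The other tools are familiar. Linearization and V-statistic bounds for kernel plug-in estimators are described by Newey and McFadden (1994, Section 8), and index counting by Serfling (1980, Chapter 6). Remainders of product form are central to doubly robust estimation; see Robins, Li, Tchetgen and van der Vaart (2008). Continuity of translations is used for a similar linear term by Owusu (2026). Lemma 4.2 follows Nadaraya (1965); for Riemann integrable kernels see also Devroye and Wagner (1980). Chang et al. (2026) exploit conditional independence through one-step estimators instead.

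Section 2 states the expansion and the corrected theorem. Section 3 examines the bias conditions. Section 4 contains the proof of the expansion, which does not depend on Section 3.

## 2. Stochastic expansion with a bias term

All functions are Borel measurable. As in MSW, $m$ vanishes outside a compact interval $[\alpha,\beta]$ and is bounded away from zero on it, and $m(x)=\int s(x,y)\,dy=\int t(x,z)\,dz$ there. We regard $Rf$, $Qf$, $RQf$ and $\psi$ as functions on $\mathbb R^3$ that vanish for $x\notin[\alpha,\beta]$. Our smoothness assumption is the following.

**(A)** The densities $s$ and $t$ are twice continuously differentiable on $[\alpha,\beta]\times\mathbb R$, with Hessians $\ddot s$ and $\ddot t$, and

$$
\sup_{\alpha\le x\le\beta}\int\big(s+t+\|\ddot s\|+\|\ddot t\|\big)(x,y)\,dy<\infty .
$$

In particular, $m$ is bounded.

Let $k$ be a bounded, symmetric, Riemann integrable function that vanishes outside $[-1,1]$ and has integral 1. Let $h$ be a bounded function that vanishes outside $[0,1]$, with $\int h(u)\,du=1$ and $\int uh(u)\,du=0$. Both may take negative values. Let $b=b_n$ and $c=c_n$ be positive bandwidths tending to zero, and write $k_b(u)=k(u/b)/b$, and similarly $k_c$ and $h_b$. The boundary-adjusted kernel of MSW is given by

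$$
K_b(x,x')=\begin{cases}h_b(x'-\alpha),&x=\alpha,\\ k_b(x-x'),&\alpha+b\le x\le\beta-b,\\ h_b(\beta-x'),&x=\beta,\end{cases}
$$

and by linear interpolation in $x$ on $[\alpha,\alpha+b]$ and $[\beta-b,\beta]$. The estimators in (1.1) vanish for $x\notin[\alpha,\beta]$ and are otherwise

$$
\hat m(x)=\frac1n\sum_{j=1}^nK_b(x,X_j),\qquad \hat s(x,y)=\frac1n\sum_{j=1}^nK_b(x,X_j)k_c(y-Y_j),
$$

and $\hat t$, which is defined like $\hat s$ with $Z_j$ in place of $Y_j$. The $x$-integral in (1.1) is over $[\alpha,\beta]$.

To express the bias, let $J(x)=\mathbf 1[\alpha+2b\le x\le\beta-2b]$, and introduce the smoothing operator

$$
\mathcal Sg(x,y,z)=\iiint g(x+bu,y+cv,z+cw)k(u)k(v)k(w)\,du\,dv\,dw .
$$

**Theorem 2.1.** *Let $m$, $k$ and $h$ be as above, let (A) hold, and let $f$ be bounded. Suppose that $nb^2\to\infty$ and $n(b^6+c^6)\to0$. Then*

$$
\mathbb T=\frac1n\sum_{j=1}^n\psi(W_j)+B_n+o_p(n^{-1/2}),\qquad B_n=E[\mathcal S(J\psi)(W)]-E[(J\psi)(W)].
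$$

The bias conditions (2.2)–(2.4) of MSW say that, for some $\xi\in(2,3]$,

$$
E[J(X)\,\mathcal Sg(W)]=E[(Jg)(W)]+O(b^\xi+c^\xi),\qquad g=Rf,\ Qf,\ RQf, \tag{2.1}
$$

with $O(b^\xi)$ in the last case. Here the indicator is applied after smoothing, whereas in $B_n$ it is applied before. The corrected conditions are

$$
E[\mathcal S(Jg)(W)]=E[(Jg)(W)]+O(b^\xi+c^\xi),\qquad g=Rf,\ Qf,\ RQf, \tag{2.2}
$$

and the discrepancy is

$$
\Delta_n=E[\mathcal S(J\psi)(W)-J(X)\,\mathcal S\psi(W)].
$$

**Corollary 2.2.** *In addition to the assumptions of Theorem 2.1, let $n(b^{2\xi}+c^{2\xi})\to0$ for some $\xi\in(2,3]$.*

*(a) Under (2.1), we have $\mathbb T=\frac1n\sum_{j=1}^n\psi(W_j)+\Delta_n+o_p(n^{-1/2})$. Hence (1.2) holds if and only if $\Delta_n=o(n^{-1/2})$.*

*(b) Under (2.2), the expansion (1.2) holds.*

*Proof.* By linearity, (2.1) gives $B_n=\Delta_n+o(n^{-1/2})$, and (2.2) gives $B_n=o(n^{-1/2})$. ∎

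**Remark 1.** The hypotheses of MSW imply the smoothness and bandwidth assumptions of Corollary 2.2. They require $s$, $t$, $\|\ddot s\|^2$ and $\|\ddot t\|^2$ to have integrals against $(1+|y|)^\eta\,dy$ that are bounded in $x$, for some $\eta>1$. This gives (A) by the Cauchy–Schwarz inequality. They require $nb^{2\xi}\to0$, $nc^{2\xi}\to0$ and $nb^2c^2\to\infty$, which gives our bandwidth conditions. They also require $E[(f(W+e)-f(W))^2]\to0$ as $e\to0$. This holds for every bounded $f$; see (4.6) below.

**Remark 2.** MSW state no regularity condition on $k$ beyond boundedness. However, they obtain uniform consistency of $\hat m$ from Parzen (1962), whose result is for kernels with an integrable Fourier transform, hence for continuous kernels. Some condition is needed. If $k$ is the normalized indicator of a symmetric, closed, nowhere dense set of positive measure, then for every sample $\hat m$ vanishes on a dense open subset of $(\alpha+b,\beta-b)$, and (1.1) is undefined. Remark 3 covers arbitrary bounded kernels by trimming.

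## 3. Discussion of the bias conditions

The error in MSW occurs at the end of the proof of their (5.5). There a term $\Gamma$ is written first with the indicator evaluated at the observation $X$, and then with the indicator evaluated at the argument $x$ of the density estimator. The two expressions differ by the contribution of $Rf$ to $\Delta_n$. The following examples show that this difference matters. In both, $X$, $Y$, $Z$ are independent, $Y$ and $Z$ are standard normal, $\xi=3$, and $b=c$ is of order $n^{-1/5}$. The smoothness, moment and bandwidth conditions of MSW then hold whenever $m$ is positive and twice continuously differentiable on $[\alpha,\beta]$.

**Example 3.1.** Let $\sigma=\int u^2k(u)\,du\neq0$, let $m(x)=3(1+x^2)/8$ on $[-1,1]$, and let $f=1$. Then $\psi=1$, and (2.1) holds with no error term. So (1.2) would give $\mathbb T=1+o_p(n^{-1/2})$.

But $\mathbb T=\int_{-1}^1\hat m(x)\,dx$ is an average of independent, uniformly bounded variables. The bias of $\hat m(x)$ equals $3\sigma b^2/8$ for $|x|\le1-b$ and is $O(b^2)$ for the remaining $x$. Thus

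$$
\mathbb T=1+\tfrac34\sigma b^2+O_p(n^{-1/2}),
$$

and $n^{1/2}|\mathbb T-1|\to\infty$ in probability.

**Example 3.2.** Higher-order kernels do not rescue the statement. Let $k$ be any kernel as in Section 2, let $[\alpha,\beta]=[0,1]$, and let $b$ be the largest number $4^{-j}$ not exceeding $n^{-1/5}$. For twice continuously differentiable $m_1$ and bounded $f_1$, both vanishing outside $[1/3,2/3]$, set

$$
L_b=\int f_1\,(k_b*m_1-m_1)\,dx=O(b^2).
$$

As a bilinear form in $(m_1,f_1)$, with the $C^2$ norm and the supremum norm, $L_b$ has norm at least a positive constant times $b^2$ for small $b$. To see this, take $f_1(x)=\chi(x)\cos(\lambda x/b)$ and $m_1=b^2f_1$, where $\chi$ is a smooth bump and $\int\cos(\lambda u)k(u)\,du\ne1$. By the uniform boundedness principle there is a fixed pair $(m_1,f_1)$ for which $b^{-5/2}L_b$ is unbounded along $b=4^{-j}$. Rescale so that $|m_1|\le1/2$, and let $m=\gamma(1+m_1)$ on $[0,1]$, with normalizing constant $\gamma$.

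Let $\kappa_b=(k_b*J-J)\mathbf 1_{[b,3b]}$. These functions are uniformly bounded, and $\int\kappa_b^2$ is a positive constant times $b$. The intervals $[b,3b]$ with $b=4^{-j}$, $j\ge2$, are disjoint and lie in $[0,3/16]$. Hence

$$
g=f_1-\sum_{b=4^{-j},\ j\ge2}\frac{L_b\,\kappa_b}{\int\kappa_b^2}
$$

is bounded. Take $f(x,y,z)=g(x)$, so that $Rf=Qf=RQf=\psi=g$. Since $m=\gamma$ on $[0,1/3]$, we have for small $b$

$$
E[J(X)\mathcal Sg(W)]-E[(Jg)(W)]=\int g\,\big(k_b*(Jm)-Jm\big)\,dx=\gamma L_b-\gamma L_b=0,
$$

$$
B_n=\int Jg\,(k_b*m-m)\,dx=\gamma L_b .
$$

After rescaling $f$ to be bounded by 1, all hypotheses of MSW hold. But $n^{1/2}B_n$ is unbounded, so (1.2) fails by Theorem 2.1.

If the kernel has a vanishing second moment and $\psi$ is smooth in $x$ near the endpoints, the original conditions do suffice.

**Proposition 3.3.** *Let the assumptions of Corollary 2.2 hold, and let $\int u^2k(u)\,du=0$. Suppose that, for $x\in[\alpha,\beta]$ near $\alpha$ and near $\beta$, the functions $Rf$, $Qf$, $RQf$ have $x$-derivatives that are Hölder of order $\xi-2$ in $x$, uniformly in $y$ and $z$. Then $\Delta_n=O(b^\xi)$, and (2.1) implies (1.2).*

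*Proof.* Let $R_c$ and $Q_c$ denote $Rf(x,y)$ and $Qf(x,z)$ convolved with $k_c$ in their second argument. Then $\Delta_n=\iint\omega(x,x')G(x,x')\,dx\,dx'$, where

$$
\omega(x,x')=(J(x')-J(x))k_b(x'-x),
$$

$$
G(x,x')=\int R_c(x',y)s(x,y)\,dy+\int Q_c(x',z)t(x,z)\,dz-RQf(x')m(x).
$$

The weight $\omega$ is antisymmetric, satisfies $\iint|\omega|=O(b)$, and vanishes outside the squares $[\alpha+b,\alpha+3b]^2$ and $[\beta-3b,\beta-b]^2$.

On the first square, replace each factor in $G$ by its linear interpolant in $x$ or $x'$ between $\alpha+b$ and $\alpha+3b$. This changes $R_c$, $Q_c$ and $RQf$ uniformly by $O(b^{\xi-1})$. By (A), it changes $s(x,\cdot)$ and $t(x,\cdot)$ by $O(b^2)$ in $L_1$, and $m$ by $O(b^2)$. Hence

$$
G(x,x')=a_0+a_1x+a_2x'+a_3xx'+O(b^{\xi-1}),
$$

with coefficients depending on $n$. The antisymmetric part of this polynomial is a multiple of $x'-x$, and over this square

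$$
\iint\omega(x,x')(x'-x)\,dx\,dx'=\int u^2k_b(u)\,du=0.
$$

So the square contributes $O(b^\xi)$. The same argument applies to the second square. ∎

Examples 2.2 and 2.3 of MSW concern $P(Y<Z)$ and the joint distribution function of $(Y,Z)$. They use a kernel with vanishing second moment, and their assumptions make the second $x$-derivatives of $Rf$, $Qf$ and $RQf$ bounded. Proposition 3.3, with $\xi=3$, supplies the missing step in both.

## 4. Proof of Theorem 2.1

We may assume $|f|\le1$. We take $n$ large, write $\delta=b^2+c^2$, and let $C$ denote constants that depend neither on $n$ nor on $x\in[\alpha,\beta]$. The kernel $K_b$ has three properties:

$$
|K_b(x,x')|\le Cb^{-1}\mathbf 1\big[\,|x-x'|\le2b,\ \alpha\le x'\le\beta\,\big], \tag{4.1}
$$

$$
\int K_b(x,x')\,dx'=1,\qquad\int x'K_b(x,x')\,dx'=x, \tag{4.2}
$$

$$
K_b(x,x')=k_b(x-x')\quad\text{if }\ \alpha+b\le x\le\beta-b\ \text{ or }\ \alpha+2b<x'<\beta-2b. \tag{4.3}
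$$

The first and third are read off from the definition. The identities (4.2) hold for $x=\alpha,\beta$ and for $x\in[\alpha+b,\beta-b]$, and linear interpolation in $x$ preserves them.

We begin with two short lemmas, both under the assumptions of the theorem.

**Lemma 4.1.** *For $\alpha\le x\le\beta$, each of*

$$
\int|E\hat s(x,y)-s(x,y)|\,dy,\qquad \int|E\hat t(x,z)-t(x,z)|\,dz,\qquad |E\hat m(x)-m(x)|
$$

*is at most $C\delta$.*

*Proof.* We have

$$
E\hat s(x,y)=\iint s(x',y-cv)K_b(x,x')k(v)\,dx'\,dv .
$$

Expand $s$ about $(x,y)$ with increment $e=(x'-x,-cv)$. By (4.1), the segment stays in $[\alpha,\beta]\times\mathbb R$ and $\|e\|^2\le4\delta$. By (4.2) and the symmetry of $k$, the constant term integrates to $s(x,y)$ and the linear term to zero. The remainder is at most $4\delta\int_0^1\|\ddot s((x,y)+\lambda e)\|\,d\lambda$, whose integral over $y$ is at most $C\delta$ by (A). Since $\int|K_b(x,x')|\,dx'\le C$, the first bound follows. The second is the same statement for $t$. The third follows from the first because $\hat m(x)=\int\hat s(x,y)\,dy$. ∎

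**Lemma 4.2.** *We have $\sup_{\alpha\le x\le\beta}|\hat m(x)-m(x)|=o_p(1)$.*

*Proof.* By Lemma 4.1 it suffices to consider $\hat m-E\hat m$. This function is linear on the two boundary intervals, and its values at $\alpha$ and $\beta$ have variance $O(1/(nb))$. It remains to show that

$$
D(k)=\sup_x\Big|\int k_b(x-x')\,d(F_n-F)(x')\Big|=o_p(1),
$$

where $F$ and $F_n$ are the true and empirical distribution functions of $X$. For a step function $k$, the Kolmogorov–Smirnov bound $\sup|F_n-F|=O_p(n^{-1/2})$ gives $D(k)=O_p(n^{-1/2}b^{-1})=o_p(1)$. In general, choose step functions $k^-\le k\le k^+$ with $\int(k^+-k^-)\le\varepsilon$. Then $D(k)\le D(k^-)+D(k^+)+\varepsilon\sup m$, and $\varepsilon>0$ is arbitrary. ∎

**Proof of Theorem 2.1.** By Lemma 4.2, with probability tending to one, $\hat m\ge\frac12\inf_{[\alpha,\beta]}m$ on $[\alpha,\beta]$. On this event, integrate $f$ against (1.3). The estimators $\hat s$, $\hat t$, $\hat m$ are marginals of

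$$
\hat p(x,y,z)=\frac1n\sum_{j=1}^nK_b(x,X_j)k_c(y-Y_j)k_c(z-Z_j),\qquad\alpha\le x\le\beta,
$$

so the first three terms combine into $\int\psi\hat p$. Thus

$$
\mathbb T=\int\psi\hat p+\int_\alpha^\beta\frac{N(x)}{\hat m(x)}\,dx,\qquad N(x)=\iint f\,(\hat s-\hat mq)(\hat t-\hat mr)\,dy\,dz. \tag{4.4}
$$

*The remainder.* Fix $x$. The functions $\hat s-\hat mq$ and $\hat t-\hat mr$ are the averages over $j$ of

$$
U_j(y)=K_b(x,X_j)\big(k_c(y-Y_j)-q(y|x)\big),\qquad V_j(z)=K_b(x,X_j)\big(k_c(z-Z_j)-r(z|x)\big).
$$

Their $L_1$-norms are at most $C|K_b(x,X_j)|$, and (4.1) gives $E|K_b(x,X_j)|^d\le Cb^{1-d}$ for $d\le4$. Since $EU_j=(E\hat s-s)-q\,(E\hat m-m)$, Lemma 4.1 gives $\|EU_j\|_1\le C\delta$, and likewise $\|EV_j\|_1\le C\delta$. By Fubini's theorem and $|f|\le1$,

$$
E[N(x)^2]\le\frac1{n^4}\sum_{i,j,i',j'}\int\big|E[U_i(y)V_j(z)U_{i'}(y')V_{j'}(z')]\big|\,dy\,dz\,dy'\,dz'.
$$

By independence, each integral is a product with one factor for each distinct index. An index that occurs once gives a factor at most $C\delta$. An index that occurs $d\ge2$ times gives a factor at most $Cb^{1-d}$.

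Group the terms according to which indices are equal; there are 15 patterns. Within a pattern, an index of multiplicity $d$ takes at most $n$ values and absorbs $n^{-d}$ of the factor $n^{-4}$. It therefore contributes at most $C\delta$ if $d=1$, and at most $C(nb)^{1-d}\le C(nb)^{-d/2}$ if $d\ge2$. In either case this is at most $C\rho^d$, where $\rho=\delta+(nb)^{-1/2}$. The multiplicities add up to 4, so $E[N(x)^2]\le C\rho^4$. Hence

$$
E\int_\alpha^\beta|N(x)|\,dx\le C\rho^2\le C\Big(b^4+c^4+\frac1{nb}\Big)=o(n^{-1/2}), \tag{4.5}
$$

and the last integral in (4.4) is $o_p(n^{-1/2})$.

*The linear term.* We have $\int\psi\hat p=\frac1n\sum_{j=1}^n\psi_n(W_j)$, where

$$
\psi_n(x',y',z')=\iiint\psi(x,y,z)K_b(x,x')k_c(y-y')k_c(z-z')\,dx\,dy\,dz .
$$

By (4.1), $|\psi_n|\le C$. By (4.3), $\psi_n(W)=\mathcal S\psi(W)$ outside an event of probability $O(b)$. Translation is continuous in $L_1$ on bounded sets, and $W$ has a density. So for every bounded $g$ we have $g(W+e)\to g(W)$ in probability as $e\to0$, and therefore

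$$
E[(g(W+e)-g(W))^2]\to0. \tag{4.6}
$$

With $g=\psi$, this and the Cauchy–Schwarz inequality yield $E[(\psi_n(W)-\psi(W))^2]\to0$. The average of the $(\psi_n-\psi)(W_j)$ thus has variance $o(1/n)$, so that

$$
\int\psi\hat p=\frac1n\sum_{j=1}^n\psi(W_j)+\int\psi\,(E\hat p-p)+o_p(n^{-1/2}).
$$

Finally, split $\psi=J\psi+(1-J)\psi$ in the non-random term. By (4.3), $\int J\psi\,(E\hat p-p)=B_n$. The other part equals

$$
\int_\alpha^\beta(1-J)\Big(\int Rf\,(E\hat s-s)\,dy+\int Qf\,(E\hat t-t)\,dz-RQf\,(E\hat m-m)\Big)dx .
$$

Here $x$ ranges over a set of length $4b$, so by Lemma 4.1 this part is $O(b\delta)=O(b^3+c^3)=o(n^{-1/2})$. ∎

**Remark 3.** Riemann integrability was used only in Lemma 4.2. Without it, Theorem 2.1 remains true if the $x$-integral in (1.1) is restricted to $\{\hat m\ge\varepsilon\}$, for a fixed $\varepsilon$ with $0<\varepsilon<\inf_{[\alpha,\beta]}m$. The remainder is still controlled by (4.5). The part removed from the linear term is $\int_\alpha^\beta\mathbf 1[\hat m(x)<\varepsilon]\,\ell(x)\,dx$, with $\ell(x)=\iint\psi\hat p\,dy\,dz$. Uniformly in $x$, the variable $\ell(x)$ has bounded mean and variance $O(1/(nb))$, and $P(\hat m(x)<\varepsilon)=O(1/(nb))$ by Lemma 4.1 and Chebyshev's inequality. Centering $\ell(x)$ and applying the Cauchy–Schwarz inequality shows that the removed part is $O_p(1/(nb))=o_p(n^{-1/2})$.

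## References

Chang, T.-H., Miles, C.H., Shpitser, I., Tchetgen Tchetgen, E.J., and Malinsky, D. (2026), 'Exploiting Independence Constraints for Efficient Estimation of Bounds on Causal Effects in the Presence of Unmeasured Confounding', arXiv:2605.11515.

Devroye, L.P., and Wagner, T.J. (1980), 'The Strong Uniform Consistency of Kernel Density Estimates', in *Multivariate Analysis V*, North-Holland, Amsterdam, pp. 59–77.

Müller, U.U., Schick, A., and Wefelmeyer, W. (2011), 'Optimal Plug-in Estimators for Multivariate Distributions with Conditionally Independent Components', *Journal of Nonparametric Statistics*, 23, 1031–1050.

Nadaraya, E.A. (1965), 'On Non-parametric Estimates of Density Functions and Regression Curves', *Theory of Probability and its Applications*, 10, 186–190.

Newey, W.K., and McFadden, D. (1994), 'Large Sample Estimation and Hypothesis Testing', in *Handbook of Econometrics*, Vol. 4, North-Holland, Amsterdam, pp. 2111–2245.

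Owusu, J. (2026), 'Asymptotic Theory of Integrated Pairwise-Difference Functionals of Kernel Estimators, with Applications to Treatment Effect Heterogeneity', arXiv:2611.10383.

Parzen, E. (1962), 'On Estimation of a Probability Density Function and Mode', *The Annals of Mathematical Statistics*, 33, 1065–1076.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), 'Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals', arXiv:0805.3040.

Serfling, R.J. (1980), *Approximation Theorems of Mathematical Statistics*, Wiley, New York.
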